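# The Computational Price of the Product Surrogate in Classification with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the choice of surrogate loss governs the computational cost of the product formulation for classification with abstention under class-conditional error constraints. For affine scores we prove two dichotomies. The first concerns the abstention rate. Depending on a growth index of the loss, either a linear program turns a small product risk into a rule that rarely abstains, or it is NP-hard to find an affine rule that does better than ignoring the features. The second concerns solving the formulation to accuracy $\epsilon$ with bounded coefficients. This takes polynomial time for log-convex losses and, under Gap-ETH, time $2^{\Theta(1/\epsilon)}$ for every other piecewise smooth convex loss. When the norm bound is inactive, smoothness lowers the exponent, and we determine it for the hinge, squared hinge and logistic losses.

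## 1 Introduction

A screening system that must keep both types of error below prescribed levels has to refer some cases to a human. Kalan, Deng and Hamidi (2026) train such a system with two scores $f_0,f_1$, one for each class, and abstain where both are nonnegative. They replace the indicator of this event by either an additive surrogate or the product $\phi(f_0)\phi(f_1)$. The product abstains less in most of their experiments. However, it is generally nonconvex, and their computational guarantee covers only the additive surrogate.

Their statistical analysis gives the same $n^{-1/2}$ rate for the hinge, logistic and exponential losses. In ordinary classification these losses are also interchangeable computationally, since each gives a convex program. In this work we ask: **for which losses $\phi$ is the product formulation tractable, and what does it cost for the others?**

We first ask whether a small product risk can be converted efficiently into a small $0$–$1$ ambiguity. Theorem 1 gives a necessary and sufficient condition on $\phi$. We then ask how long it takes to solve the formulation itself. Theorems 2 and 3 show that log-convexity is the boundary of polynomial time, and they give matching exponents beyond it. For Euclidean norm bounds, with a minimizer well inside the bound, the results are as follows.

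| Loss | Time for accuracy $\epsilon$ | At $\epsilon=n^{-1/2}$ |
|---|---|---|
| exponential, $e^u$ | polynomial | polynomial |
| logistic, $\log_2(1+e^u)$ | $2^{\Theta(\epsilon^{-1/2})}$ | $2^{\Theta(n^{1/4})}$ |
| power, $(1+u)_+^p$ with $2\le p\le4$ | $2^{\Theta(\epsilon^{-2/p})}$ | $2^{\Theta(n^{1/p})}$ |
| hinge, $(1+u)_+$ | $2^{\Theta(1/\epsilon)}$ | $2^{\Theta(\sqrt n)}$ |

## 2 Related Work

Lei (2014) introduced ambiguity minimization under two class-conditional constraints. The product formulation is due to Kalan, Deng and Hamidi (2026). Deng, Kalan, Neugut and Mahdavi (2026) use its hinge version as a test problem for a nonconvex constrained method. We know of no earlier study of the complexity of solving it globally. The linear program in Theorem 1(a) is a pair of convex Neyman–Pearson problems, as in Rigollet and Tong (2011).

Guruswami and Raghavendra (2009) and Feldman, Guruswami, Raghavendra and Wu (2012) show that finding a nontrivial halfspace is NP-hard even when some halfspace has small $0$–$1$ error. Small surrogate errors and product risk form a stronger promise, and Theorem 1 determines for which losses it removes the hardness. Our reduction uses established tools: the moment matching of Feldman et al., the folding of Khot and Saket (2011), and list decoding as in Briët, Regev and Saket (2017). The criterion on $\phi$ and the matching distributions are new.

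For a general Lipschitz loss of a bounded linear score, Zhang, Lee, Wainwright and Jordan (2015) reach accuracy $\epsilon$ by random restarts in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}$. Goel, Klivans, Manurangsi and Reichman (2021) obtain $2^{O(1/\epsilon^2)}$ for ReLU regression and $2^{\widetilde O(1/\epsilon)}$ in the realizable case, with nearly matching conditional lower bounds. Our exponents lie between $1/2$ and $1$ and require no realizability. Our restarts use the Gaussian shift from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). The local analysis establishes an approximate form of star-convexity (Nesterov and Polyak, 2006). Encoding not-all-equal constraints by two hyperplanes goes back to Blum and Rivest (1992).

## 3 Problem Setting

A *surrogate loss* is a convex nondecreasing $\phi:\mathbb R\to\mathbb R_+$ with $\phi(0)=1$ and $\phi(-\infty)=0$. We assume that its values and subgradients can be evaluated efficiently. For $2<s\le4$ and $k=\lceil s\rceil-1$, we call $\phi$ *$s$-smooth* if $\phi^{(k)}$ is locally $(s-k)$-Hölder. The logistic loss is $4$-smooth, and the power loss with $2<p\le4$ is $p$-smooth.

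The input is a sample $(X_i,Y_i)_{i\le n}$ in $\mathbb R^d\times\{0,1\}$ with $\|X_i\|_2\le1$. We write $\widehat{\mathbb E}$ for the sample average and $\widehat{\mathbb E}_j$ for the average over class $j$. The scores are affine, $f_j(x)=\langle w_j,x\rangle+b_j$, with parameters $\theta_j=(w_j,b_j)\in\Theta$. Their $0$–$1$ risks are
$$\widehat R_j=\widehat{\mathbb E}_j\mathbf 1\{f_j<0\},\qquad \widehat R_{\rm amb}=\widehat{\mathbb E}\mathbf 1\{f_0\ge0,\ f_1\ge0\}.$$
For levels $\alpha_0,\alpha_1\in(0,1)$, which absorb any statistical slack, the product formulation is
$$\min_{\theta\in\Theta\times\Theta}F(\theta):=\widehat{\mathbb E}\,\phi(f_0)\phi(f_1)\quad\text{subject to}\quad G_j(\theta_j):=\widehat{\mathbb E}_j\,\phi(-f_j)\le\alpha_j,\quad j\in\{0,1\}.\tag{3.1}$$
We assume it is feasible and denote its value by $F^*$. An *$\epsilon$-solution* is a $\theta\in\Theta\times\Theta$ with $F\le F^*+\epsilon$ and $G_j\le\alpha_j+\epsilon$.

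Let $\bar b_j>0$ solve $\phi(-\bar b_j)=\alpha_j$, and put
$$\Theta_R=\{(w,b):\ \|w\|_2\le R,\ |b|\le R+\max\nolimits_j\bar b_j\}.$$
An instance on $\Theta_R$ is *interior* if some minimizer has $\|w_0\|,\|w_1\|\le R/3$. Theorem 5 of Kalan, Deng and Hamidi (2026) likewise assumes an inactive norm bound.

The loss, the levels and the radius are fixed, and their parameters are rational. The constants $c,C>0$ may depend on them, but never on $n$, $d$, $\epsilon$ or the sample.

## 4 When a Small Product Risk Can Be Used

Define
$$\psi(v):=\inf_{u\in\mathbb R}\{\phi(-u)+\phi(u)\phi(v)\},\qquad g_\phi:=\liminf_{v\to\infty}\frac{\psi(v)}v .$$
Thus $\psi(v)$ is the least total charge, in constraint and objective, for a point whose wrong-class score is $v$.

**Theorem 1 (Growth dichotomy).** *Let $\phi$ be any surrogate loss and let $\Theta=\mathbb R^{d+1}$.*

*(a) If $g_\phi>0$, a linear program finds affine scores with*
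$$\widehat R_0\le\alpha_0,\qquad\widehat R_1\le\alpha_1,\qquad\widehat R_{\rm amb}\le C\,(F^*+\max\nolimits_j\alpha_j),$$
*where $C$ depends only on $\phi$.*

*(b) If $g_\phi=0$, then for every fixed $\eta>0$ it is NP-hard to distinguish samples with $F^*\le\eta$ from samples on which every pair of affine scores satisfies*
$$\widehat R_{\rm amb}\ge1-\widehat R_0-\widehat R_1-\eta .$$
*If $\phi$ has a zero, $F^*\le\eta$ can be replaced by $F^*=0$.*

A randomized rule that ignores the features already has ambiguity $1-\widehat R_0-\widehat R_1$. Part (b) therefore rules out every nontrivial guarantee for affine rules.

For the hinge and power losses $\psi$ is bounded. For the logistic loss, taking $u=-\ln v$ gives $\psi(v)=O(\ln v)$. All of these fall under (b). If $\phi(u)\phi(-u)=1$ for all $u$, then $\psi=2\sqrt\phi$. Hence the exponential loss falls under (a), and the loss $(u+\sqrt{1+u^2})^p$ with $p\ge1$ does so exactly when $p\ge2$.

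**Remark 1.** The two classes have equal means in the samples constructed for (b). By Jensen's inequality, replacing each score by its mean preserves feasibility and does not increase any convex ambiguity loss. The resulting constant pair abstains everywhere. So the hinge product can achieve zero ambiguity on data where a convex formulation, such as the additive one, finds nothing better than always abstaining.

## 5 The Cost of Solving the Formulation

### 5.1 Upper bounds

**Theorem 2 (Upper bounds).** *Let $\Theta$ be a closed convex set of constant radius that admits efficient projection. An $\epsilon$-solution can be found with probability $1-\delta$ in time $T(\epsilon)\,\mathrm{poly}(n,d,\log\frac1\delta)$, where*

*(a) $T=\mathrm{poly}(1/\epsilon)$ if $\phi$ is positive and log-convex;*

*(b) $T=2^{O(1/\epsilon)}$ for every surrogate loss;*

*(c) $T=2^{O(\epsilon^{-2/s})}$ if $\phi$ is $s$-smooth, $\Theta=\Theta_R$ and the instance is interior.*

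### 5.2 Lower bounds

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $m$ variables and $O(m)$ clauses. It asserts that distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses takes randomized time $2^{\Omega(m)}$.

**Theorem 3 (Lower bounds).** *Assume Gap-ETH. In each case below there is $c>0$ such that no algorithm finds an $\epsilon$-solution with probability $2/3$ in time $2^{c\epsilon^{-2/s}}\mathrm{poly}(n,d)$, even when $\epsilon=n^{-1/2}$.*

*(a) The loss is $C^2$ outside a finite set and is not a positive log-convex function, and $s=2$. The set $\Theta$ is a box of suitable constant radius, given in the input.*

*(b) The loss is the hinge and $s=2$. The instance is interior on $\Theta_R$, with $R\ge60$, $\alpha_0=\alpha_1$ and $F^*=0$.*

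*(c) The loss is $(1+u)_+^p$ with $s=p\in[2,4]$, or logistic with $s=4$. The instance is interior on $\Theta_R$, with $R\ge60$ and $\alpha_0=\alpha_1\le1/20$.*

Theorems 2(a), 2(b) and 3(a) give the log-convexity dichotomy, and the remaining parts complete the table. The accuracy $n^{-1/2}$ is the order of the statistical error in Kalan, Deng and Hamidi (2026), and $1/20$ is the level used in their experiments.

The exponents arise as follows. With probability $e^{-O(1/\rho^2)}$, a Gaussian guess has scores within $\rho$ of the optimal scores on average. Near such a guess, nonconvexity costs only $O(\rho^2)$. If $\phi$ is $s$-smooth, the objective along each line through the optimum is a cubic up to $O(\rho^s)$. A cubic has at most one strict local minimum, so gradient descent loses only $O(\rho^s)$. The gain stops at $s=4$ because a quartic can have two wells. The lower bound places one double well on each Boolean variable.

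## 6 Conclusion

Losses with the same statistical rate make the product formulation computationally very different. The growth index $g_\phi$ decides whether a small product risk can be used efficiently, and log-convexity decides whether the formulation can be solved efficiently. Our lower bounds apply to algorithms that output affine scores, and they leave improper learners open. On $\Theta_R$ we have also not determined the exponent for $1<p<2$, or for smooth losses when the norm bound is active.

# Appendix

## A Proof of Theorem 1 [Growth dichotomy]

Let $L>0$ be a subgradient of $\phi$ at $0$, so that $\phi(u)\ge(1+Lu)_+$.

### A.1 Part (a)

Considering $u\le0$ and $u\ge0$ separately gives $\psi\ge\min\{1,\phi\}$. Together with $g_\phi>0$, this yields $(1+Lv)_+\le C\psi(v)$ for all $v$. Solve the linear program
$$\min\ \frac1n\sum_i\bigl(1+f_{1-Y_i}(X_i)\bigr)_+\quad\text{subject to}\quad\widehat{\mathbb E}_j(1-f_j)_+\le\alpha_j,\quad j\in\{0,1\}.$$
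Its solution has $\widehat R_j\le\alpha_j$, and its ambiguity is at most the value of the program. If $(f_0,f_1)$ is feasible for (3.1), then $(Lf_0,Lf_1)$ is feasible here, with value at most
$$\frac Cn\sum_i\psi\bigl(f_{1-Y_i}(X_i)\bigr)\le\frac Cn\sum_i\Bigl[\phi(-f_{Y_i}(X_i))+\phi(f_0(X_i))\phi(f_1(X_i))\Bigr]\le C\,(\max\nolimits_j\alpha_j+F).\qquad\blacksquare$$

### A.2 Part (b)

**Lemma 1.** *Suppose $g_\phi=0$, and let $\eta'>0$. There is a finitely supported random pair $(U,U')$, with rational atoms and probabilities and nonsingular covariance, such that*
$$\mathbb EU=\mathbb EU',\qquad\mathbb EU^2=\mathbb EU'^2,\qquad\mathbb E[\phi(-U)+\phi(U)\phi(U')]<\eta'.$$
*If $\phi$ has a zero, we may also require $\phi(U)\phi(U')=0$.*

*Proof.* Write $\Lambda(u,v)=\phi(-u)+\phi(u)\phi(v)$. Let $S=\mathbb Q^2$, restricted to $\phi(u)\phi(v)=0$ if $\phi$ has a zero. Then $S$ is invariant under swapping coordinates, and $\inf_S\Lambda=0$.

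There are points $(u_k,v_k)\in S$ with $v_k\to\infty$ and $\Lambda(u_k,v_k)=o(v_k)$. If $\phi$ has a zero, take $u_k$ to be a fixed rational zero. Otherwise use $g_\phi=0$ and continuity. Since $\phi(u)\ge1+Lu$, we have $u_k<0$ eventually and $|u_k|=o(v_k)$. Also $\Lambda(v_k,u_k)\le1+\Lambda(u_k,v_k)=o(v_k)$.

The map $M(u,v)=(u-v,u^2-v^2)$ changes sign under the swap, and $M(S)$ spans $\mathbb R^2$. Let $h(z)$ be the infimum of $\mathbb E\Lambda$ over finitely supported laws on $S$ with $\mathbb EM=z$. This function is convex, nonnegative and finite near $0$, so it has a subgradient $(A,B)$ at $0$. Applied to point masses, this gives
$$\Lambda(u,v)\ge h(0)+A(u-v)+B(u^2-v^2)\quad\text{on }S.$$
Evaluating at $(u_k,v_k)$ and $(v_k,u_k)$ forces $B=0$ and then $A=0$. Hence $h(0)=0$.

Take a law with $\mathbb EM=0$ and $\mathbb E\Lambda<\eta'$. On its support, the laws with $\mathbb EM=0$ form a rational polytope, so the probabilities can be taken rational. Finally, mix in a small rational multiple of a rational swap-invariant law on $S$ that is not supported on a line. $\blacksquare$

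We reduce from Smooth Label Cover. An instance is a regular graph with a map $\pi_{ev}:[K]\to[K']$ for each edge $e$ and endpoint $v$. A labeling $\sigma$ satisfies $e=uv$ if $\pi_{eu}(\sigma_u)=\pi_{ev}(\sigma_v)$.

**Proposition 1** (Guruswami, Raghavendra, Saket and Wu, 2016; see also Briët, Regev and Saket, 2017). *For all $\zeta,\gamma>0$ there are $K$, $K'$ and $t$, with $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have the following properties.*

1. *For each $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every fiber of every $\pi_{ev}$ has size at most $t$.*
3. *Any $\delta$ fraction of the vertices spans at least a $\delta^2/2$ fraction of the edges.*

**Construction.** Take $(U,U')$ from Lemma 1 with $\eta'=\min\{\eta,\alpha_0,\alpha_1\}$. Consider arrays $w=(w_{v,i})$ with entries in $\mathbb R^2$, indexed by vertices and labels. Let $\mathcal W$ be the subspace on which
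$$\sum_{i:\,\pi_{eu}(i)=l}w_{u,i}=\sum_{i:\,\pi_{ev}(i)=l}w_{v,i}\qquad\text{for all edges }e=uv\text{ and all }l\in[K'].\tag{A.1}$$
To draw a class-$0$ point, choose a uniform vertex $v$. Fill its $K$ entries with independent copies of $(U,U')$, set all other entries to zero, and project orthogonally onto $\mathcal W$. For class $1$, use $(U',U)$ instead. A rational sample of polynomial size represents both laws exactly, and it can be rescaled into the unit ball.

**Completeness.** Let $\sigma$ satisfy all edges. Put $(1,0)$ in $w_0$ and $(0,1)$ in $w_1$ at the positions $(v,\sigma_v)$, and zero elsewhere. Both arrays lie in $\mathcal W$. With zero intercepts, $(f_0,f_1)$ is distributed as $(U,U')$ in class $0$ and as $(U',U)$ in class $1$. Lemma 1 gives feasibility and $F\le\eta$, with $F=0$ if $\phi$ has a zero.

**Soundness.** Let $f=\langle w,\cdot\rangle+b$, where we may assume $w\in\mathcal W$. Call $v$ *peaked* if $\max_i\|w_{v,i}\|>\tau\|w_v\|$.

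Suppose $v$ is not peaked. If $w_v=0$, then $f=b$ on its points. Otherwise, conditionally on $v$, the score is a sum of independent terms, with the same mean and variance in both classes. The variance is at least a constant times $\|w_v\|^2$. By the Berry–Esseen theorem, the two probabilities of $\{f\ge0\}$ differ by $O(\tau)$, with a constant depending only on the law of $(U,U')$. Fix $\tau$ so that this is at most $\eta/2$.

Suppose that at least an $\eta/2$ fraction of the vertices are peaked. For each peaked $v$, define two lists of labels:

- the *long list*, of labels with $\|w_{v,i}\|\ge\tau\|w_v\|/(4t)$, which has size at most $16t^2/\tau^2$;
- the *short list*, of labels with $\|w_{v,i}\|\ge\tau\|w_v\|/2$, which has size at most $4/\tau^2$.

Set $\zeta=\eta^2\tau^4/256$, and then choose $\gamma$ small in terms of $t,\tau,\eta$. By properties 1 and 3, at least an $\eta^2/16$ fraction of the edges join two peaked vertices and have both maps injective on the long lists.

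Take such an edge $uv$ with $\|w_v\|\ge\|w_u\|$. Let $i$ maximize $\|w_{v,i}\|$, and let $l=\pi_{ev}(i)$. Labels outside a long list contribute at most $\frac14\tau\|w_v\|$ to the right side of (A.1), and at most $\frac14\tau\|w_u\|$ to the left. The right side therefore has norm at least $\frac34\tau\|w_v\|\ge\frac34\tau\|w_u\|$. Hence the fiber on the left contains exactly one long-list label, and that label is in the short list.

Choosing labels uniformly from the short lists thus satisfies at least a $\zeta$ fraction of the edges in expectation, a contradiction. It follows that $|\widehat{\mathbb E}_0\mathbf 1\{f\ge0\}-\widehat{\mathbb E}_1\mathbf 1\{f\ge0\}|\le\eta$ for every affine $f$. A union bound within each class gives $\widehat R_{\rm amb}\ge1-\widehat R_0-\widehat R_1-\eta$. $\blacksquare$

## B Proof of Theorem 2 [Upper bounds]

**Part (a).** The function $\phi(u)\phi(v)=\exp(\ln\phi(u)+\ln\phi(v))$ is convex. So (3.1) is a convex Lipschitz program on a bounded set, and the subgradient method with constraint switching finds an $\epsilon$-solution in $O(\epsilon^{-2})$ steps.

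**Random restarts.** Let $y\sim\mathcal N(0,\nu^2I)$, and let $S$ be a symmetric set. Averaging the density at $\theta^*+z$ and $\theta^*-z$ gives
$$\mathbb P(y-\theta^*\in S)\ge e^{-\|\theta^*\|^2/(2\nu^2)}\,\mathbb P(y\in S).$$
Suppose $\|\theta^*\|\le C$, and let $N\ge0$ be an even function with $\mathbb EN(y)\le C\nu^s$. Markov's inequality then gives
$$\mathbb P\bigl(N(\theta^*-y)\le2C\nu^s\bigr)\ge\tfrac12e^{-O(1/\nu^2)}.\tag{B.1}$$
We take $\nu^s=c\epsilon$. Among $2^{O(\epsilon^{-2/s})}\log(1/\delta)$ draws, at least one satisfies this event with probability $1-\delta$. We run a polynomial-time procedure from each draw and return the best output with $G_j\le\alpha_j+\epsilon$. It suffices to analyze a successful draw.

**Part (b).** Let $L$ now be the Lipschitz constant of $\phi$ on the range of the scores. With $A=\phi(u')-\phi(u)$ and $B=\phi(v')-\phi(v)$, we have
$$\phi(u')\phi(v')=\phi(u)\phi(v)+\phi(v)A+\phi(u)B+AB.$$
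Bound the two middle terms below by subgradients, and use $AB\ge-\frac{L^2}2[(u'-u)^2+(v'-v)^2]$. This shows that $\phi(u)\phi(v)+\frac{L^2}2(u^2+v^2)$ is convex on that range.

Put $N(\theta)=\widehat{\mathbb E}(f_0^2+f_1^2)$, and let $\theta^*$ be a minimizer, so that (B.1) holds with $s=2$. Minimizing $F(\theta)+\frac{L^2}2N(\theta-y)$ under the constraints of (3.1) is a convex program. Its objective dominates $F$, and its value is at most $F^*+C\nu^2\le F^*+\epsilon/2$. Solving it to accuracy $\epsilon/2$ gives an $\epsilon$-solution.

**Part (c).** We first eliminate the constraints. The next lemma holds for every surrogate loss.

**Lemma 2.** *For $\|w\|\le R$ there is a unique $b_j(w)$ with $G_j(w,b_j(w))=\alpha_j$. It satisfies $|b_j(w)-\bar b_j|\le R$, and for all $b$,*
$$|G_j(w,b)-\alpha_j|\ge c\min\{1,|b-b_j(w)|\}.$$

*Proof.* The map $b\mapsto G_j(w,b)$ is convex and nonincreasing. It is at least $\alpha_j$ at $\bar b_j-R$ and at most $\alpha_j$ at $\bar b_j+R$. At $\bar b_j+R+1$ it is at most $\phi(-\bar b_j-1)<\alpha_j$. Compare it with its chord from $b_j(w)$ to this last point. $\blacksquare$

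For $w=(w_0,w_1)$, let $\Phi(w)$ be the value of $F$ at these intercepts. Since $F$ is nondecreasing in the intercepts, $\min\Phi=F^*$. By Lemma 2, every $\epsilon$-solution has $\Phi(w)\le F^*+C\epsilon$. For the rest of this section, put
$$N(r)=\sum_{i,j\in\{0,1\}}\widehat{\mathbb E}_i|\langle r_j,X\rangle|^s,\qquad\mathcal B=\{w:\ \|w_0\|,\|w_1\|\le R/3\}.$$

**Lemma 3.** *Let $\phi$ be $s$-smooth, and let $w^*\in\mathcal B$ satisfy $\Phi(w^*)=F^*$. There is a constant $C_1$ such that, for all $w\in\mathcal B$,*
$$\Phi(w)-F^*\le\langle\nabla\Phi(w),w-w^*\rangle+C_1N(w-w^*).$$

*Proof.* Let $r=w-w^*$, $\rho=N(r)^{1/s}$ and $k=\lceil s\rceil-1\le3$. Put $h(t)=\Phi(w^*+tr)-F^*$. For $t\in[-1,2]$ both coefficient vectors have norm at most $R$. Hence $h\ge0$ on this interval, and $h(0)=h'(0)=0$.

We claim that $h^{(k)}$ oscillates by at most $C\rho^s$ on $[0,2]$. Put $m(x)=|\langle r_0,x\rangle|+|\langle r_1,x\rangle|+\rho\le C$. Say that a function of $(t,x)$ has *order $i$* if it is bounded by $Cm^i$ and its oscillation in $t$ is at most $Cm^{i+s-k}$. For a function of $t$ alone, require the same bounds with $\rho$ in place of $m$. Orders add under multiplication. Sample and class averages preserve orders $i\le k$, because $\widehat{\mathbb E}_jm^q\le C\rho^q$ for $q\le s$.

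Lemma 2 gives $\widehat{\mathbb E}_j\phi'(-f_j)\ge c$ along the path. So $b_j$ is $C^k$ in $t$, and
$$b_j'=-\,\widehat{\mathbb E}_j[\phi'(-f_j)\langle r_j,X\rangle]\,\big/\,\widehat{\mathbb E}_j\phi'(-f_j).$$
In particular $|\partial_tf_j|\le Cm$. Therefore $\phi^{(q)}(\pm f_j)$ has order $0$ for $q\le k$, and so does $1/\widehat{\mathbb E}_j\phi'(-f_j)$. It follows that $b_j'$ and $\partial_tf_j$ have order $1$.

For $2\le i\le k$, differentiate the identity $\widehat{\mathbb E}_j\phi(-f_j)=\alpha_j$ a total of $i$ times. This expresses $b_j^{(i)}\,\widehat{\mathbb E}_j\phi'(-f_j)$ as a fixed linear combination of terms
$$\widehat{\mathbb E}_j\Bigl[\phi^{(q)}(-f_j)\prod_{l\le q}\partial_t^{i_l}f_j\Bigr],\qquad q\ge2,\quad i_l\ge1,\quad\sum_li_l=i.$$
By induction, $b_j^{(i)}=\partial_t^if_j$ has order $i$. The chain and product rules then show that $h^{(k)}$ has order $k$, which is the claim.

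Let $P$ be the degree-$k$ Taylor polynomial of $h$ at $0$. By the claim, $|h-P|$ and $|h'-P'|$ are at most $C\rho^s$ on $[0,2]$. Since $P(t)=At^2+Bt^3$, we have the identity $P(2)=4(P'(1)-P(1))$. Hence
$$0\le h(2)\le4\bigl(h'(1)-h(1)\bigr)+C\rho^s.\qquad\blacksquare$$

Given $y$, run projected gradient descent over $\mathcal B$ on $\Psi(w)=\Phi(w)+8C_1N(w-y)$, computing the intercepts by bisection. For a successful draw, $\|\nabla\Psi\|\le C$ on $\mathcal B$. The regret bound of Zinkevich (2003) holds for any bounded sequence of vectors. So after $O(\epsilon^{-2})$ steps some iterate satisfies $\langle\nabla\Psi(w),w-w^*\rangle\le\epsilon/2$. By convexity of $N$,
$$\langle\nabla\Phi(w),w-w^*\rangle\le\epsilon/2+8C_1\bigl[N(w^*-y)-N(w-y)\bigr].$$
Also $N(w-w^*)\le8[N(w-y)+N(w^*-y)]$. Lemma 3 and (B.1), applied at $w^*$, now give
$$\Phi(w)-F^*\le\epsilon/2+16C_1N(w^*-y)\le\epsilon.\qquad\blacksquare$$

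## C Proof of Theorem 3 [Lower bounds]

We reduce from not-all-equal 3-SAT with $m$ variables, each occurring at least once and boundedly often. The standard reduction from 3-SAT, followed by the expander replacement of Papadimitriou and Yannakakis (1991), has linear size and preserves a constant gap. Write $\operatorname{viol}(\sigma)$ for the fraction of clauses violated by $\sigma\in\{\pm1\}^m$. Under Gap-ETH there is $\epsilon_0>0$ such that, given a satisfiable formula, finding $\sigma$ with $\operatorname{viol}(\sigma)<\epsilon_0$ takes time $2^{\Omega(m)}$.

We identify literals with vectors $\pm e_i\in\mathbb R^m$ and write a clause as $(\ell_1,\ell_2,\ell_3)$. Random indices, clauses and signs are uniform. For $\omega_1,\dots,\omega_m\in\mathbb R^2$, put $\omega(\xi)=\sum_i\xi_i\omega_i$. Because occurrences are bounded, the average of a nonnegative function over the variables of a random clause is at most $C$ times its average over all variables.

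Each construction specifies two class-conditional laws of equal weight, with $O(m)$ atoms, and an accuracy $\epsilon\le1/m$ with $\epsilon\asymp m^{-2/s}$. Adjust $\epsilon$ slightly so that $n=\epsilon^{-2}$ is an even integer. Round the probabilities to multiples of $2/n$, which moves each law by $O(m/n)=O(\epsilon)$ in total variation. Round any irrational features to within $\epsilon$. This changes $F$ and $G_j$ uniformly by $O(\epsilon)$, and by Lemma 2 the same holds for $\Phi$.

We describe the features before rescaling them into the unit ball. In (b) and (c) they have norm at most $4$, so the coefficient radius becomes $r=R/4\ge15$. Throughout, the formula is satisfiable and $m$ is large. We check that the instance meets the stated conditions, and that any $\epsilon$-solution yields $\sigma$ with $\operatorname{viol}(\sigma)<\epsilon_0$.

### C.1 Losses that are not log-convex

There is a rational $u$, near which $\phi$ is $C^2$, with $A:=\phi(u)\phi''(u)<B:=\phi'(u)^2$. Otherwise $\ln\phi$ would be convex on $\{\phi>0\}$, because $\phi'$ only jumps upward. A convex function cannot tend to $-\infty$ at a finite point, so $\phi$ would be positive and log-convex.

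Fix a rational $u'$ with $\phi(-u')<\min_j\alpha_j$. Let $\Theta=\{1\}\times[-\tau,\tau]^m\times\{0\}$ with $\tau=1/\lceil\sqrt m\rceil$, the last coordinate being the intercept. In both classes, the feature is $(u',0)$ with probability $1-\eta$ and $(u,\xi)$ otherwise. Fix the constant $\eta$ small enough that all of $\Theta\times\Theta$ is feasible with constant slack.

Let $\kappa$ be a small constant. With probability $1-\kappa$, take $\xi=\pm e_i$. Otherwise take $\xi=\pm(\ell-\ell')$ for two random positions of a random clause. Write $\tau\omega_i$ for the pair of coefficients of $\xi_i$, so that $\omega_i\in[-1,1]^2$. Taylor's theorem gives, uniformly in $\omega$,
$$F=\text{const}+\frac{\eta\tau^2}2\Bigl\{(1-\kappa)\operatorname{avg}J[\omega_i]+\kappa\operatorname{avg}J[\omega(\ell-\ell')]+o(1)\Bigr\},$$
where $J[(a,a')]=B(a+a')^2-(B-A)(a^2+a'^2)$.

Let $\chi=(1,-1)$, and let $\sigma_i\chi$ be the nearer of $\pm\chi$ to $\omega_i$. Put $D^2=\operatorname{avg}\|\omega_i-\sigma_i\chi\|^2$. On the square, $J[\omega_i]\ge J[\chi]+c\|\omega_i-\sigma_i\chi\|^2$. At $\omega=\sigma\chi$, a satisfied clause contributes $\frac83J[\chi]<0$ to the second average, and a violated clause contributes $0$. So the braces exceed their value at a satisfying assignment by at least
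$$cD^2-C\kappa D+c\kappa\operatorname{viol}(\sigma)-o(1)\ \ge\ c\kappa\operatorname{viol}(\sigma)-C\kappa^2-o(1).$$
With $\epsilon=\kappa^2\tau^2$, an $\epsilon$-solution has $\operatorname{viol}(\sigma)\le C\kappa+o(1)<\epsilon_0$. $\blacksquare$

### C.2 The hinge loss

**Construction.** Let $\alpha$ be the common level and $\kappa$ a small rational constant. Put $\tau=\kappa/\lceil\sqrt m\rceil$, $\rho=3/(1+\kappa)$, $q=\alpha/(6-\tau)$ and $\epsilon=\kappa\tau^2$. Class $0$ has the law below, and class $1$ is obtained by replacing $z$ with $-z$.

| $(z,\xi)$ | $(2,0)$ | $(1,\pm\rho e_i)$ | $(-1,0)$ | $(0,\pm e_i)$ | $(0,\pm\frac12(\ell_1+\ell_2-2\ell_3))$ |
|---|---|---|---|---|---|
| probability | $1-4q$ | $2q$ | $q$ | $q/2$ | $q/2$ |

Write $1+f_0=\beta_0+t_0z+\langle a,\xi\rangle$ and $1+f_1=\beta_1-t_1z+\langle a',\xi\rangle$. To bound $G_0$ below, discard the first column and the more favorable sign in the second, and drop the positive parts in the remaining terms. The terms in $t_0$ cancel, leaving
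$$G_0\ge q\bigl(6-3\beta_0+\rho\operatorname{avg}|a_i|\bigr).\tag{C.1}$$
The same bound holds for $G_1$, with $\beta_1$ and $a'$.

**A pair with zero risk.** Let $\sigma$ be a satisfying assignment and let $\beta=2\tau/(3-\rho)\le m^{-1/2}$. Take $\beta_j=\beta$, $t_j=2-\beta$ and $a=-a'=\beta\sigma$. Equality holds in (C.1), so $G_j=\alpha-q\tau$, and the pair remains feasible after rounding.

At every atom one of the two scores is at most $-1$. This is clear for $z\ne0$, and for $z=0$ it follows from $|\langle\sigma,\xi\rangle|\ge1$. Hence $F^*=0$. The coefficient norms are at most $\sqrt5\le r/3$, so the instance is interior.

**Decoding.** For an $\epsilon$-solution, (C.1) gives $3\beta_0\ge\tau/2+\rho\operatorname{avg}|a_i|$, and likewise for $\beta_1$. Thus $\beta_j\ge\tau/6$, and $\omega_i=(a_i/\beta_0,a_i'/\beta_1)$ satisfies $\operatorname{avg}\|\omega_i\|_1\le2+2\kappa$. Define
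$$\Upsilon(x,y)=(1+x)_+(1+y)_++(1-x)_+(1-y)_+ .$$
Each of the last two columns contributes $\frac q4\beta_0\beta_1\operatorname{avg}\Upsilon(\omega(\xi))$ to $F\le C\epsilon$. So both averages are at most $C\kappa$. With $\chi=(1,-1)$, we have
$$\min_{\sigma_i=\pm1}\|\omega_i-\sigma_i\chi\|_1\le\|\omega_i\|_1-2+4\Upsilon(\omega_i).$$
Indeed, $\Upsilon(x,y)\ge1$ when $xy\ge0$, and $\Upsilon(x,y)\ge(1-|x|)_++(1-|y|)_+$ otherwise.

The minimizing signs therefore satisfy $\operatorname{avg}\|\omega_i-\sigma_i\chi\|_1\le C\kappa$. If they violate a clause, its vector has $\langle\sigma,\xi\rangle=0$. Then
$$\Upsilon(\omega(\xi))\ge1-\|\omega(\xi)\|_1\ge1-\sum\|\omega_i-\sigma_i\chi\|_1,$$
where the sum runs over its three positions. Averaging over the clauses gives $\operatorname{viol}(\sigma)\le C\kappa<\epsilon_0$. $\blacksquare$

### C.3 Power and logistic losses

Let $\gamma>0$ be a small rational constant. The constants $c,C$ below do not depend on it. Put $\tau=\gamma^2/(20\sqrt m)$ and $\epsilon=\gamma^6\tau^s$.

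The features have the form $(z,\gamma^2\xi/r)$, so that
$$(f_0,f_1)=(\beta_0+t_0z,\ \beta_1-t_1z)+\omega(\xi),\qquad\sum\nolimits_i\|\omega_i\|^2\le2\gamma^4.$$
In particular $\|\omega_i\|\le2\gamma^2$ and $\operatorname{avg}\|\omega_i\|^2\le C\tau^2$. Write $\zeta=(\beta_0,t_0,\beta_1,t_1)$. For a multiplier $\lambda$, define $\Lambda(u,v)=\phi(u)\phi(v)+\lambda\phi(-u)$ and
$$\mathcal L(\zeta,\omega)=\tfrac12\widehat{\mathbb E}_0\Lambda(f_0,f_1)+\tfrac12\widehat{\mathbb E}_1\Lambda(f_1,f_0)-\lambda\alpha .$$
At the intercepts of Lemma 2, $\mathcal L=\Phi$. A tilde denotes swapping the two coordinates.

**Curvature at the constant solution.** Let $\phi(-\bar b)=\alpha$ and $\bar\lambda=2\phi(\bar b)\phi'(\bar b)/\phi'(-\bar b)$. For $(b,\lambda)$ near $(\bar b,\bar\lambda)$, put $H=\nabla^2\Lambda(b,b)$ and $Q=H+\widetilde H$. At $(\bar b,\bar\lambda)$, direct differentiation gives, up to positive factors,
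$$\text{power: }\ Q\propto\begin{pmatrix}h&1\\1&h\end{pmatrix},\qquad\text{logistic: }\ H\propto\begin{pmatrix}l(1+\varrho)&\varrho\\\varrho&l(1-\varrho)\end{pmatrix}.$$
Here $h=\frac{2(p-1)}{p(1-\bar b)}>1$, $\varrho=2^{-\alpha}>0.965$ and $l=-\ln(1-\varrho)>\varrho$. So $Q$ is positive definite in both cases. For the logistic loss $H$ is indefinite, because $l^2(1-\varrho^2)<0.8<\varrho^2$. These properties persist nearby. For the power loss, note also that $\bar b=1-\alpha^{1/p}\in(\frac12,1)$.

**Construction.** In class $j$, with probability $1-\gamma^4$, take $\xi=0$ and $(-1)^jz=\mu\pm\gamma$. We call these points the *bulk*. Otherwise choose a slot $k\in\{1,2,3\}$ uniformly and set $(-1)^jz=z_k$.

Slot 3 has $z_3=0$ and $\xi=\pm\sqrt{\gamma\tau^{s-2}}\,(\ell_1+\ell_2+\ell_3)$. The other two slots are given below, with $\varsigma\le C$ to be chosen in Lemma 4.

| | Slot 1 | Slot 2 |
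|---|---|---|
| power | $z_1=(1+\bar b)/3$, $\ \xi=\pm\varsigma e_i$ | $z_2=1+b+\tau/2$, $\ \xi=\pm e_i$ |
| logistic | $z_1=0$; $\ \xi=\pm e_i$ in class $0$ and $\pm\varsigma e_i$ in class $1$ | $z_2=0$, $\ \xi=0$ |

Let $Z$ be the value of $z$ in class $0$. We choose $(b,\lambda,\mu)$ to solve
$$\mathbb E\phi(-b-Z)=\alpha,\qquad\mathbb E[\Lambda_u+\Lambda_v]=0,\qquad\mathbb E[Z(\Lambda_u-\Lambda_v)]=0,\tag{C.2}$$
where the derivatives are evaluated at $(b+Z,b-Z)$. Slot 2 of the power loss contributes nothing to these equations, and all other points avoid the kinks. The system is therefore smooth, even in $\gamma$, and independent of $m$.

At $\gamma=0$ it has the solution $(\bar b,\bar\lambda,0)$. After reordering, the Jacobian there is triangular, with diagonal entries $-\bar\lambda\phi'(-\bar b)$, $-\phi'(-\bar b)$ and $-\phi'(-\bar b)$. The implicit function theorem gives a solution $(\bar b,\bar\lambda,0)+O(\gamma^2)$, which grid search computes to inverse-polynomial accuracy. By (C.2) and the symmetry between the classes, $\zeta^*=(b,1,b,1)$ is stationary for $\mathcal L(\cdot,0)$ and makes both constraints tight at $\omega=0$.

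**The bulk fixes $\zeta$.** For any coefficients in the ball, $|G_j(w_j,\bar b)-\alpha|\le C\gamma$. By Lemma 2 we may restrict attention to the convex region $|\beta_j-\bar b|\le C\gamma$, $|t_j|\le r$.

For a direction $\dot\zeta$, let $\dot f(z)=(\dot\beta_0+\dot t_0z,\ \dot\beta_1-\dot t_1z)$. Since $\mu=O(\gamma^2)$, the bulk contributes
$$\tfrac14\bigl(Q[\dot f(\gamma)]+Q[\dot f(-\gamma)]\bigr)+O(\gamma)\bigl(\|\dot\beta\|^2+\gamma^2\|\dot t\|^2\bigr)\ \ge\ c\gamma^2\|\dot\zeta\|^2$$
to the second derivative of $\mathcal L(\cdot,0)$ throughout this region. The slots contribute a function with $C\gamma^4$-Lipschitz gradient. Hence
$$c\gamma^2\|\zeta-\zeta^*\|^2\le\mathcal L(\zeta,0)-\mathcal L(\zeta^*,0)\le C\|\zeta-\zeta^*\|^2.\tag{C.3}$$

Write $\mathcal L(\zeta,\omega)=\mathcal L(\zeta,0)+\frac{\gamma^4}{12}\Gamma(\zeta,\omega)$. Then $\Gamma$ is a sum, over slots and classes, of averaged second differences $\Lambda(x+\delta)+\Lambda(x-\delta)-2\Lambda(x)$. A second difference of $\nabla\Lambda$ is at most $C\|\delta\|^{\min\{s-1,2\}}\le C\|\delta\|^{s/2}$. As $s/2\le2$, Jensen's inequality gives
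$$|\Gamma(\zeta,\omega)-\Gamma(\zeta^*,\omega)|\le C\tau^{s/2}\|\zeta-\zeta^*\|.\tag{C.4}$$

**Double wells.** Slots 1 and 2 contribute $\operatorname{avg}V(\omega_i)$ to $\Gamma(\zeta^*,\omega)$, for an even function $V$ on $\mathbb R^2$.

**Lemma 4.** *There are $\varsigma\le C$, a number $V_*$ and a vector $\chi$ with $1\le\|\chi\|\le2$ such that $V(\tau\chi)\le V_*+C\gamma^2\tau^s$ and, for $\|\omega\|\le2\gamma^2$,*
$$V(\omega)\ge V_*+c\tau^{s-2}\min_\pm\|\omega\mp\tau\chi\|^2-C\gamma^2\tau^{s-2}(\tau^2+\|\omega\|^2).$$

*Proof for the power loss.* Write $\omega=\tau(a,a')$. At $b=\bar b$, slot 1 sits at a point $(u,v)$ with $u>1$ and $1+u=2(1+v)$. The Hessian of $\Lambda$ there, plus its swap, is a positive multiple of the form
$$\tfrac{5(p-1)}{4p}(a^2+a'^2)+2aa'.$$
We have $\frac{5(p-1)}{4p}\le\frac{15}{16}$. So for $b$ near $\bar b$ this sum equals $J_1(a+a')^2-J_2(a^2+a'^2)$, with $J_1,J_2\ge c$. Put $K=p(1+b)^p$ and $\varsigma^2=K\tau^{p-2}/J_2$. Slot 1 then contributes
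$$K\tau^p\bigl[(J_1/J_2)(a+a')^2-(1+O(\gamma^2))(a^2+a'^2)\bigr].$$
Slot 2 sits at $(1+2b+\tau/2,\ -1-\tau/2)$. It contributes $(1+O(\gamma^2))K\tau^p[M(a)+M(a')]$, where $M(x)=(2|x|-1)_+^p/p$. By Young's inequality,
$$M(x)\ge\tfrac12(2|x|-1)_+^2+\tfrac1p-\tfrac12\ge x^2+\tfrac1p-1+\tfrac14(|x|-1)^2,$$
with equality at $|x|=1$. The lemma follows with $\chi=(1,-1)$ and $V_*=2K\tau^p(1/p-1)$.

*Proof for the logistic loss.* Since $H$ is indefinite and $Q$ is positive definite, there is $\vartheta\in(0,1)$ for which $S=H+\vartheta\widetilde H$ is positive semidefinite and singular. Let $\chi$ be a unit null vector of $S$. Its coordinates have opposite signs, because $S$ has a positive off-diagonal entry. Also $\widetilde H[\chi]=Q[\chi]/(1-\vartheta)>0$.

The fourth derivative of $\Lambda$ at $(b,b)$ in the direction $(a,a')$ is
$$\Lambda_4=\phi\phi''''(a^4+a'^4)+4\phi'\phi'''aa'(a^2+a'^2)+6\phi''^2a^2a'^2+\lambda\phi''''(-b)a^4,$$
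where unmarked functions are evaluated at $b$. Since $b>3$, we have $\phi'''(b)<0$ and $\phi''''(\pm b)>0$. So $\Lambda_4>0$ whenever $aa'<0$. Hence the quartic form $W=(\Lambda_4+\vartheta^2\widetilde\Lambda_4)/12$ has $K:=W[\chi]>0$. Choose $\varsigma^2=\vartheta-2K\tau^2/\widetilde H[\chi]$. Then
$$V(\omega)=S[\omega]-2K\tau^2\,\widetilde H[\omega]/\widetilde H[\chi]+W[\omega]+O(\|\omega\|^6+\tau^6).$$
Write $\omega=x\chi+y\chi^\perp$, so that $S[\omega]\ge cy^2$. Replacing $\omega$ by $x\chi$ in the second and third terms costs at most $C|y|(\tau^2\|\omega\|+\|\omega\|^3)$. Half of $S[\omega]$ absorbs this, up to the error term. Thus
$$V(\omega)\ge cy^2+K(x^2-\tau^2)^2-K\tau^4-C\gamma^4(x^4+y^2+\tau^4).$$
Now use $x^4\le2(x^2-\tau^2)^2+2\tau^4$ and $(x^2-\tau^2)^2\ge\tau^2(|x|-\tau)^2$. This gives the lower bound with $V_*=-K\tau^4$. The expansion also gives $V(\tau\chi)=V_*+O(\tau^6)$. $\blacksquare$

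**Clauses.** Let $\sigma_i\tau\chi$ be the well nearest to $\omega_i$, and put $D^2=\operatorname{avg}\|\omega_i-\sigma_i\tau\chi\|^2$. Slot 3 contributes
$$\gamma\tau^{s-2}\operatorname{avg}Q[\omega(\ell_1+\ell_2+\ell_3)]+O(\gamma^2\tau^s).$$
A sum of three signs has square $1$ unless all three agree, in which case it has square $9$. By convexity of $Q$, the average above is at least $\tau^2Q[\chi](1+8\operatorname{viol}(\sigma))-C\tau D$. Put $\Gamma_*=V_*+\gamma\tau^sQ[\chi]$. Adding Lemma 4 and completing the square in $D$ yields
$$\Gamma(\zeta^*,\omega)\ge\Gamma_*+c\tau^{s-2}D^2+c\gamma\tau^s\operatorname{viol}(\sigma)-C\gamma^2\tau^s.\tag{C.5}$$

**Combining the bounds.** For a satisfying assignment $\sigma$, take $\omega_i=\sigma_i\tau\chi$ and $t_j=1$. These coefficients lie in the ball, and $\Gamma(\zeta^*,\omega)\le\Gamma_*+C\gamma^2\tau^s$. Since $\xi$ is symmetric, $G_j(w_j,b)=\alpha+O(\gamma^4\tau^2)$. Lemma 2 then gives $\|\zeta-\zeta^*\|\le C\gamma^4\tau^2$ at the tight intercepts. By (C.3) and (C.4),
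$$F^*\le\mathcal L(\zeta^*,0)+\tfrac{\gamma^4}{12}\Gamma_*+C\gamma^6\tau^s.$$

For arbitrary $w$, combine (C.3), (C.4) and (C.5). Half of the lower bound in (C.3) absorbs the cross term $C\gamma^4\tau^{s/2}\|\zeta-\zeta^*\|$, at a cost of $C\gamma^6\tau^s$. We obtain
$$\Phi(w)-F^*\ge c\gamma^2\|\zeta-\zeta^*\|^2+c\gamma^4\tau^{s-2}D^2+c\gamma^5\tau^s\operatorname{viol}(\sigma)-C\gamma^6\tau^s.$$

Every $\epsilon$-solution of the rounded instance has $\Phi(w)-F^*\le C\gamma^6\tau^s$. For small $\gamma$, it therefore satisfies
$$\operatorname{viol}(\sigma)\le C\gamma<\epsilon_0,\qquad D\le\tau,\qquad|t_j|\le2.$$
The first bound is the required decoding. The other two give $\|w_j\|\le2+3r/20\le r/3$. This applies in particular to the minimizers, so the instance is interior. $\blacksquare$
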